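# A Short Proof of the Haghifam–Tan–Khisti Theorem on Sequential Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the classification of a sequentially observed test sequence when each source is known only through a training sequence of length $N$. Haghifam, Tan and Khisti proposed a test for this problem, bounded its error probabilities, and determined its expected stopping time to first order. We give a short proof of their theorem. Its only probabilistic input is a method-of-types bound on a single random variable. A compactness argument then locates the stopping time, and Jensen's inequality produces the Chernoff information. The same proof covers any number of classes and sources with arbitrary supports.

## I. Introduction

A classifier often has a fixed stock of labeled data and must pay for each new measurement of the object to be labeled. One then wants to know how reliable its decision is and how many measurements it takes.

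The information-theoretic study of classification from training sequences goes back to Ziv [2] and Gutman [3], who fixed the length of the test sequence. Zhou, Tan and Motani [4] refined Gutman's analysis to second order. Haghifam, Tan and Khisti [1] allowed the test samples to arrive sequentially, and their main theorem [1, Thm. 2] is the subject of this paper. Zhou, Diao and Bai [5] later studied two-phase tests. Hsu, Li and Wang [6] and Li and Wang [7] found optimal exponents under universal constraints on the expected stopping time, and Zhou et al. [8] extended this line of work to sequence matching. These later papers analyze different tests. We know of no proof of [1, Thm. 2] other than the original one.

That proof uses twelve lemmas [1, Lemmas 2–11, 16, 17]. It conditions on a training sequence, so that the stopping time is governed by a *random* root of a nonlinear equation. The root is shown to converge by the implicit function theorem. It is then bracketed by two perturbed roots, built from a linear program and Taylor expansions. Very early stopping is excluded by a separate mutual information bound. The perturbed roots are needed again in the error analysis, and two further lemmas treat the multi-class problem.

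### A. Main Contribution

We prove [1, Thm. 2] and its multi-class version [1, Thm. 5] together, without conditioning, so that no random root appears. We measure how atypical all the data are by one random variable $Z$, which exceeds $z$ with probability at most $e^{-Nz+o(N)}$ (Lemma 1). The rest is deterministic:

- If $Z$ is small, the test stops near the predicted time (Lemma 2).
- If $Z$ is a fixed amount below the threshold of the test, the decision is correct (Lemma 3).

No derivative is taken and no optimization problem is solved.

The individual tools are classical. Bounding the score of the true class by counting types is Gutman's argument [3], also used in [1, Lemma 5]. That $N^2$ test samples effectively reveal their source is exploited in [1, Lemma 11] and in [7]. Our Jensen step is the easy half of the variational formula for the Rényi divergence [10]. Reading a first-passage time off a limiting curve is familiar from nonlinear renewal theory [11]. Our contribution is the reduction to $Z$ and the two deterministic lemmas.

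### B. Paper Outline

Sections II and III state the binary and multi-class results, and Section IV proves them. The Appendix discusses a boundary case and is not used in the proof. We do not revisit the comparisons with Gutman's test made in [1].

### C. Notations

The alphabet $\mathcal X$ is finite, $\mathcal P(\mathcal X)$ is the set of distributions on it, and logarithms are natural. Entropy and relative entropy are denoted by $H$ and $D$. We write $a\wedge b=\min(a,b)$, and $a_N\mathrel{\dot\le}b_N$ if $\limsup_N\frac1N\log(a_N/b_N)\le0$. "For large $N$" means for all $N$ above a nonrandom bound.

We use two textbook facts [9, Thms. 11.1.1 and 11.1.4, Lemma 11.6.1].

- *Method of types.* Sequences of length $n$ have at most $(n+1)^{|\mathcal X|}$ types (empirical distributions). A sequence of $n$ i.i.d. samples from $P$ has type $Q$ with probability at most $e^{-nD(Q\|P)}$.
- *Pinsker's inequality.* $\|Q-P\|_1^2\le 2D(Q\|P)$.

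## II. Binary Sequential Classification

### A. Problem Statement

For $j\in\{1,2\}$, the training sequence $X_j^N$ is i.i.d. from an unknown $P_j\in\mathcal P(\mathcal X)$. Under hypothesis $H_i$, the test samples $Y_1,Y_2,\ldots$ are i.i.d. from $P_i$. All sequences are independent. We write $\mathbb P_i$, $\mathbb E_i$ and $\mathrm P_i^{\rm err}$ for probability, expectation and error probability under $H_i$. Let $Q_j$ be the type of $X_j^N$ and $V_n$ the type of $Y^n$.

**Definition 1 (GJS divergence).** For $\alpha>0$, the generalized Jensen–Shannon divergence is
$$
\mathrm{GJS}(Q,V,\alpha)=\alpha D(Q\|R)+D(V\|R),\qquad R=\frac{\alpha Q+V}{1+\alpha}.
$$

**Definition 2 (The test of [1]).** Fix a real threshold $\gamma>0$. The *score* and the *elimination time* of class $j$ are
$$
s_j(n)=\frac nN\,\mathrm{GJS}\Big(Q_j,V_n,\frac Nn\Big),\qquad 
\tau_j=\inf\{n\ge1:s_j(n)\ge\gamma\}. \tag{1}
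$$
The test stops at $T=\tau_1\wedge\tau_2\wedge N^2$. If exactly one class $j$ has $\tau_j>T$, the run is *conclusive* and that class is declared. Otherwise, a class with the least score $s_j(T)$ is declared.

The displayed decision rule in [1] does not settle inconclusive runs. The least-score convention follows the verbal description of the test given there. It matters in only one boundary case (Remark 1).

### B. Main Results

**Definition 3 (Chernoff information).** For $0<\eta<1$, let
$$
C_\eta(P,Q)=-\log\sum_{x\in\mathcal X}P(x)^\eta Q(x)^{1-\eta},\qquad C(P,Q)=\sup_{0<\eta<1}C_\eta(P,Q).
$$
We call $\gamma$ *regular* for $(P,Q)$ if $\gamma\le C_\eta(P,Q)$ for some $\eta\in(0,1)$.

Both $C$ and regularity are symmetric in $P$ and $Q$.

**Theorem 1** ([1, Thm. 2]). *Let $P_1,P_2\in\mathcal P(\mathcal X)$ and $0<\gamma\le C(P_1,P_2)$. Let $\beta^\star,\theta^\star>0$ solve*
$$
\mathrm{GJS}(P_2,P_1,\beta^\star)=\gamma\beta^\star,\qquad \mathrm{GJS}(P_1,P_2,\theta^\star)=\gamma\theta^\star .
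$$
*Then $\mathrm P_i^{\rm err}\mathrel{\dot\le}e^{-N\gamma}$ for $i=1,2$, and*
$$
\mathbb E_1[T]=\frac N{\beta^\star}(1+o(1)),\qquad \mathbb E_2[T]=\frac N{\theta^\star}(1+o(1)).
$$
*The positive solutions are unique. If $\gamma$ is regular, they exist, and the error bounds hold even when every inconclusive run is counted as an error.*

Dividing $-\log \mathrm P_i^{\rm err}$ by $\mathbb E_i[T]$ gives the error exponents.

**Corollary 1** ([1, Cor. 1]). *The exponents $\mathsf e_i=\liminf_N(-\log\mathrm P_i^{\rm err})/\mathbb E_i[T]$ satisfy $\mathsf e_1\ge\mathrm{GJS}(P_2,P_1,\beta^\star)$ and $\mathsf e_2\ge\mathrm{GJS}(P_1,P_2,\theta^\star)$.*

**Remark 1.** Every $\gamma<C(P_1,P_2)$ is regular. So is $\gamma=C(P_1,P_2)$ when the supports agree, because $C_\eta$ is then continuous in $\eta$ and tends to $0$ at both ends of $(0,1)$. In particular, every admissible $\gamma$ is regular under the full-support assumption used in the proof in [1]. In the remaining boundary case, the error bound can fail if inconclusive runs count as errors, as the Appendix shows.

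## III. Multi-Class Sequential Classification

### A. Problem Statement

Now there are $M\ge2$ sources, each with its own training sequence of length $N$. Scores and elimination times are given by (1). The test of [1] stops at
$$
T=\inf\big\{n\ge1:\ |\{j:\tau_j\le n\}|\ge M-1\big\}\wedge N^2
$$
and decides as in Definition 2.

### B. Main Results

**Theorem 2** ([1, Thm. 5]). *Let $P_1,\dots,P_M\in\mathcal P(\mathcal X)$ and $0<\gamma\le\min_{j\ne k}C(P_j,P_k)$. Fix $i$, and for each $j\ne i$ let $\theta_j>0$ solve*
$$
\mathrm{GJS}(P_j,P_i,\theta_j)=\gamma\theta_j. \tag{2}
$$
*Then*
$$
\mathrm P_i^{\rm err}\mathrel{\dot\le}e^{-N\gamma},\qquad \mathbb E_i[T]=\frac{N}{\min_{j\ne i}\theta_j}(1+o(1)).
$$
*The positive solutions are unique. If $\gamma$ is regular for every pair of sources, they exist, and the error bound holds even when every inconclusive run is counted as an error.*

Theorem 1 is the case $M=2$. The statement in [1] also lists $\gamma=0$, but (2) then has no positive solution for distinct sources.

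## IV. Proofs of the Main Results

We prove Theorem 2. Throughout, $i$ is the true class.

### A. Preliminary Lemmas

We first rewrite the score in the rescaled time $t=n/N$. For $Q,V\in\mathcal P(\mathcal X)$ and $t\ge0$, put
$$
g(Q,V,t)=(1+t)H(R)-H(Q)-tH(V),\qquad R=\frac{Q+tV}{1+t}.
$$
The function $g$ is continuous on $\mathcal P(\mathcal X)^2\times[0,\infty)$ and vanishes at $t=0$. For $t>0$ and any $P\in\mathcal P(\mathcal X)$, expanding the logarithms gives
$$
D(Q\|P)+tD(V\|P)=g(Q,V,t)+(1+t)D(R\|P).
$$
Taking $P=R$ shows that $g(Q,V,t)=D(Q\|R)+tD(V\|R)=t\,\mathrm{GJS}(Q,V,1/t)$. Hence $s_j(n)=g(Q_j,V_n,n/N)$, and for every $P$,
$$
D(Q\|R)\ \le\ g(Q,V,t)\ \le\ D(Q\|P)+tD(V\|P). \tag{3}
$$

For $j\ne i$, let $f_j(t)=g(P_j,P_i,t)$. With $t_j=1/\theta_j$, equation (2) reads $f_j(t_j)=\gamma$.

The function $f_j$ is strictly increasing, so this root is unique. To see this, let $0\le u<t$ and $R=(P_j+tP_i)/(1+t)$. Since $C(P_j,P_i)>0$, we have $P_j\ne P_i$, so $0<D(P_i\|R)<\infty$. By (3), or trivially if $u=0$,
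$$
f_j(u)\le D(P_j\|R)+uD(P_i\|R)<D(P_j\|R)+tD(P_i\|R)=f_j(t).
$$

All randomness will be controlled through
$$
Z=\sum_{j=1}^M D(Q_j\|P_j)+\max_{1\le n\le N^2}\frac nN\,D(V_n\|P_i).
$$

**Lemma 1.** *For every $z>0$, we have $\mathbb P_i(Z\ge z)\mathrel{\dot\le}e^{-Nz}$.*

*Proof.* Fix $n\le N^2$. By independence and the method of types, $(Q_1,\dots,Q_M,V_n)$ takes the value $(q_1,\dots,q_M,v)$ with probability at most
$$
\exp\Big(-N\sum_jD(q_j\|P_j)-nD(v\|P_i)\Big).
$$
A union bound over $n$ and over the values for which this is at most $e^{-Nz}$ gives
$$
\mathbb P_i(Z\ge z)\le N^2(N+1)^{M|\mathcal X|}(N^2+1)^{|\mathcal X|}e^{-Nz}.\qquad\blacksquare
$$

The next lemma locates the elimination time of a wrong class.

**Lemma 2.** *Let $j\ne i$, $f_j(t_j)=\gamma$ and $0<\varepsilon<t_j$. There is $\delta>0$ such that, for large $N$, $Z<\delta$ implies $|\tau_j/N-t_j|\le2\varepsilon$.*

*Proof.* Let $\mathcal B$ be the set of triples $(Q,V,t)$ such that either

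- $0\le t\le t_j-\varepsilon$ and $g(Q,V,t)\ge\gamma$, or
- $t_j+\varepsilon\le t\le t_j+2\varepsilon$ and $g(Q,V,t)\le\gamma$.

This set is compact and does not depend on $N$. Consider the continuous function
$$
\varphi(Q,V,t)=\|Q-P_j\|_1^2+t\|V-P_i\|_1^2 .
$$
At a zero of $\varphi$ we have $t=0$ or $(Q,V)=(P_j,P_i)$, and in both cases $g(Q,V,t)=f_j(t)$. Since $f_j$ is strictly increasing, no such point lies in $\mathcal B$. Hence $\varphi\ge2\delta$ on $\mathcal B$ for some $\delta>0$.

Suppose $Z<\delta$. For every $n\le N^2$, Pinsker's inequality gives $\varphi(Q_j,V_n,n/N)\le2Z<2\delta$, so $(Q_j,V_n,n/N)\notin\mathcal B$. Take $N\ge\max(t_j+2\varepsilon,1/\varepsilon)$. Then $s_j(n)<\gamma$ for all $n\le(t_j-\varepsilon)N$. Also, the interval $[(t_j+\varepsilon)N,(t_j+2\varepsilon)N]$ contains an integer $n\le N^2$, and there $s_j(n)>\gamma$. $\blacksquare$

The last lemma bounds the score of a wrong class at late times.

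**Lemma 3.** *Let $j\ne i$, $0<\eta<1$ and $c<C_\eta(P_j,P_i)$. There is $t_0$ such that*
$$
\eta D(Q\|P_j)+(1-\eta)\,g(Q,V,t)>c
$$
*for all $t\ge t_0$, all $Q$, and all $V$ with $tD(V\|P_i)\le\gamma$.*

*Proof.* We may assume $D(Q\|P_j)<\infty$. Let $R=(Q+tV)/(1+t)$. By the lower bound in (3) and Jensen's inequality,
$$
\eta D(Q\|P_j)+(1-\eta)g(Q,V,t)\ \ge\ -\sum_{x:Q(x)>0}Q(x)\log\frac{P_j(x)^\eta R(x)^{1-\eta}}{Q(x)}\ \ge\ C_\eta(P_j,R).
$$
By Pinsker's inequality,
$$
\|R-P_i\|_1\le\|R-V\|_1+\|V-P_i\|_1\le\frac2{1+t}+\sqrt{\frac{2\gamma}t},
$$
so $R\to P_i$ as $t\to\infty$, uniformly in $Q$ and $V$. The sum $\sum_xP_j(x)^\eta R(x)^{1-\eta}$ is continuous in $R$ and is less than $e^{-c}$ at $R=P_i$. Hence $C_\eta(P_j,R)>c$ for all large $t$. $\blacksquare$

### B. Proof of Theorems 1 and 2

The upper bound in (3) with $P=P_i$ gives $s_i(n)\le Z$ for all $n\le N^2$. Therefore
$$
Z<\gamma\quad\Longrightarrow\quad \tau_i>N^2\ \text{ and }\ T=N^2\wedge\max_{j\ne i}\tau_j . \tag{4}
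$$

**Existence of the roots.** Suppose $\gamma\le C_\eta(P_j,P_i)$ for some $\eta\in(0,1)$. Lemma 3 with $(Q,V)=(P_j,P_i)$ and $c=(1-\eta)\gamma$ gives $f_j(t)>\gamma$ for large $t$. Since $f_j$ is continuous and $f_j(0)=0$, the root $t_j>0$ exists.

**Expected stopping time.** Let $t^\star=\max_{j\ne i}t_j=1/\min_{j\ne i}\theta_j$, and fix $0<\varepsilon<\min_{j\ne i}t_j$. Choose $\delta\in(0,\gamma)$ so that Lemma 2 applies to every $j\ne i$. For large $N$, Lemma 2 and (4) show that $Z<\delta$ implies $|T/N-t^\star|\le2\varepsilon$. Moreover, $|T/N-t^\star|\le N$ always holds once $N\ge t^\star$. By Lemma 1,
$$
\mathbb E_i\,|T/N-t^\star|\le2\varepsilon+N\,\mathbb P_i(Z\ge\delta)=2\varepsilon+o(1).
$$
Since $\varepsilon$ is arbitrarily small, $\mathbb E_i[T]=Nt^\star(1+o(1))$.

**Error probability.** Fix $0<z<\gamma$ and suppose $Z<z$. We show that the decision is correct for large $N$.

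We have $N D(V_{N^2}\|P_i)\le\gamma$, and $D(Q_j\|P_j)<z$ for each $j\ne i$. So, for any fixed $\eta\in(0,1)$ and $c<C_\eta(P_j,P_i)$, Lemma 3 with $t=N$ gives, for large $N$,
$$
\eta z+(1-\eta)s_j(N^2)>c. \tag{5}
$$

Suppose first that $\gamma$ is regular for every pair. For each $j\ne i$, choose $\eta$ with $C_\eta(P_j,P_i)\ge\gamma$ and take $c=\eta z+(1-\eta)\gamma<\gamma$. Then (5) says that $s_j(N^2)>\gamma$. Every wrong class is thus eliminated by time $N^2$, and by (4) the run is conclusive and correct.

Without regularity, we still have $z<C(P_j,P_i)$. Choose $\eta$ with $C_\eta(P_j,P_i)>z$ and take $c=z$. Then (5) gives $s_j(N^2)>z>s_i(N^2)$ for every $j\ne i$. By (4), either the run is conclusive and correct, or $T=N^2$ and the least-score rule selects $i$.

In both cases $\mathrm P_i^{\rm err}\le\mathbb P_i(Z\ge z)$ for large $N$, and in the regular case this bound includes all inconclusive runs. Applying Lemma 1 and letting $z\uparrow\gamma$ gives $\mathrm P_i^{\rm err}\mathrel{\dot\le}e^{-N\gamma}$. $\blacksquare$

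**Remark 2.** The deadline $N^2$ can be replaced, in both $T$ and $Z$, by any integer $h(N)$ with $h(N)/N\to\infty$ and $\log h(N)=o(N)$. The polynomial factors above become $e^{o(N)}$, and Lemma 3 is applied with $t=h(N)/N$. This relaxes the requirement $h(N)/N^{3/2}\to\infty$ of [1, Remark 3].

## Appendix: The Boundary Case

We show that regularity cannot be dropped when inconclusive runs count as errors. On $\mathcal X=\{1,2,3\}$, let
$$
P_1=(\tfrac34,\tfrac14,0),\qquad P_2=(p,p,1-2p),\qquad p=\tfrac1{256}.
$$
Then $\sum_xP_1(x)^\eta P_2(x)^{1-\eta}=(192^\eta+64^\eta)/256$. Hence $\gamma=C(P_1,P_2)=\log128$ is not regular. Both roots exist, because $\lim_{t\to\infty}f_j(t)\ge D(P_j\|P_i)$ by (3), and both divergences exceed $\gamma$.

Let $N$ be a multiple of $4$. Under $H_2$, the following three events are independent.

1. $Q_1=(\frac12,\frac12,0)$. This has probability at least $4^{-N}$.
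2. $Y^{N/2}=(1,2,1,2,\dots,1,2)$. This has probability $16^{-N}$.
3. For $a\in\{1,2\}$ and all $N/2<n\le N^2$, the symbol $a$ occurs more than $p(n-N/2)-N/8$ times among $Y_{N/2+1},\dots,Y_n$.

Kolmogorov's inequality states that $\mathbb P(\max_{k\le m}|S_k|\ge b)\le\mathrm{Var}(S_m)/b^2$ for partial sums $S_k$ of independent centered variables. So the third event has probability at least $1-2pN^2/(N/8)^2=\frac12$.

When all three events occur, $V_n(1)>p$ and $V_n(2)>p$ for $2\le n\le N^2$. For these $n$, (3) with $P=V_n$ gives
$$
s_1(n)\le D(Q_1\|V_n)<\log\frac1{2p}=\gamma .
$$
Also $s_1(1)=g(Q_1,V_1,1/N)\to0$. Thus, for large $N$, class 1 is not eliminated by the deadline, and the run is wrong or inconclusive. This happens with probability at least $\frac12\,64^{-N}$, whereas $e^{-N\gamma}=128^{-N}$.
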